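# Rank Recovery for Every Signal under Constant RIP: On Imaginary Noise and the Limits of the Matrix Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restricted isometry property (RIP) guarantees optimal Frobenius error for every $n\times n$ matrix of rank $r$, and it holds with $O(nr)$ measurements. Known RIP guarantees for the exact rank need either $nr^2$ measurements or a signal $\sqrt r$ times above the noise level. We remove this loss under Gaussian noise of known variance. For every operator with a small constant RIP and every signal whose nonzero singular values exceed a constant multiple of the noise level, a polynomial-time algorithm finds the exact rank and attains the optimal spectral-norm error. It also estimates linear functionals at the parametric rate. No condition number enters. The algorithm adds imaginary noise to the data and solves a complexified least-squares equation, so that its bias cancels by the mean value property of holomorphic functions. Two lower bounds complete the picture. The matrix lasso needs order $\min(nr^2,n^2)$ measurements to return the right rank for all signals, for every RIP operator and even without noise. If weak singular values are allowed, every estimator needs that many measurements, up to logarithms, to attain the optimal spectral-norm error.

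## 1 Introduction

Low-rank matrix recovery (Recht et al., 2010; Candès and Plan, 2011) asks for a matrix $M^*\in\mathbb R^{n\times n}$ of unknown rank $r^*\le r\le n$, given

$$b=\mathcal A(M^*)+w,\qquad \mathcal A(M)=[\operatorname{tr}(A_1^TM),\dots,\operatorname{tr}(A_m^TM)]^T .$$

Unless stated otherwise, $w\sim N(0,\sigma^2I_m)$. The standard convex estimator is the matrix lasso

$$\min_M\ \tfrac12\|\mathcal A(M)-b\|^2+\lambda\|M\|_* . \tag{1}$$

Its Burer–Monteiro form is

$$\min_{L,R\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal A(LR^T)-b\|^2+\tfrac\lambda2\big(\|L\|_F^2+\|R\|_F^2\big). \tag{2}$$

The two have the same optimal value exactly when (1) has a solution of rank at most $r$.

Yang et al. (preprint) use this equivalence to study when the rank of $M^*$ can be recovered from the RIP alone. Such a guarantee is attractive because it applies to one fixed operator and to all signals, including those that depend on the operator. Their conditions, however, make the RIP constant shrink and the signal grow with $r$. In this paper we show that neither requirement is necessary, and that the lasso itself cannot dispense with the first.

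### 1.1 Related work

**Definition 1** (Recht et al., 2010). *The operator $\mathcal A$ satisfies the $(k,\delta)$-RIP if $(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2$ whenever $\operatorname{rank}(M)\le k$.*

Gaussian operators satisfy the $(2r,\delta)$-RIP with high probability once $m\gtrsim nr/\delta^2$. Under the RIP, $\|\mathcal A^*(w)\|_2\lesssim\sigma\sqrt n$ with high probability. We call $\sigma\sqrt n$ the noise level.

#### 1.1.1 Convex relaxation model

Candès and Plan (2011) proved the optimal Frobenius error $O(\sigma\sqrt{nr})$ for (1) under constant RIP, and Zhang (2026) found the sharp RIP threshold for this error. Thresholding such an estimate reveals the rank when $\sigma_{\min}(M^*)\gtrsim\sigma\sqrt{nr}$.

Bach (2008) studied rank consistency of (1) in fixed dimension. McRae (2024) proved that the solution has rank at most $(1+25\epsilon^2)r^*$ when $\epsilon:=\delta+\|\mathcal A^*(w)\|_2/\lambda\le1/16$. This rules out excess rank when $\epsilon\lesssim r^{-1/2}$.

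For the positive semidefinite model, Yang et al. state exact rank recovery when $\delta\lesssim1/(r\kappa^4)$, where $\kappa^2$ is the condition number of $M^*$. We do not use their Proposition 1, a dimension-free bound on $\|\mathcal A^*\mathcal A(M)\|_F$. That bound fails for $m\ll n^2$: over the matrix units $M$, the average of $\|\mathcal A^*\mathcal A(M)\|_F^2$ is at least $(1-\delta)^2n^2/m$.

#### 1.1.2 Non-convex model

McRae and Zhang (2026) give optimal Frobenius bounds for all second-order critical points of (2). Carpentier and Kim (2018) obtain spectral error $O(\sigma\sqrt n)$ by iterative thresholding when $\delta\lesssim r^{-1/2}$.

Finer results use a random operator that is independent of the signal. Examples are the leave-one-out analysis of matrix completion (Y. Chen et al., 2020) and the Gaussian analyses of Stöger and Zhu (2024) and Agterberg and Vidal (2025). For sparse vectors this independence matters. Z. Chen et al. (2026) show that optimal $\ell_\infty$ recovery needs quadratically many Gaussian measurements when signal and noise may both depend on the design.

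### 1.2 Motivation: Insights from measurement error models

The following heuristic locates the difficulty. The lasso shrinks each of the $r$ singular values, and least squares has a second-order bias along each of them. An RIP operator can collect these $r$ small biases into one spurious direction, amplified by a factor $\delta\sqrt r$. Centered random errors do not add up in this way. We therefore look for an estimator without bias.

Stefanski (1989) and Stefanski and Cook (1995) used the following identity to correct for measurement error. If $w'$ is an independent copy of $w$ and $F$ is an entire function of moderate growth, then $\mathbb EF(x+w+iw')=F(x)$. A related cancellation appears in the asymmetric eigenvalue method of Y. Chen et al. (2021).

Low-rank least squares is holomorphic only as long as its spectral error is small, which is the property we want to prove. We break this circularity by a continuity argument in the noise variance. We also construct a contraction that finds the holomorphic solution without knowing $r^*$.

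### 1.3 Our contributions

1. We obtain the exact rank, the optimal spectral error and a Gaussian approximation for linear functionals, under constant RIP and for every signal above the noise level (Theorem 1).
2. We show that the lasso overestimates the rank of some perfectly conditioned signal for every RIP operator with $m\lesssim\min(nr^2,n^2)$ (Theorem 2).
3. We show that the signal-strength assumption cannot be dropped, for any estimator (Theorem 3). For Gaussian operators this determines the fixed-design minimax spectral error up to logarithms.

Table 1: Conditions for rank recovery that hold for every RIP operator and every signal, up to constants.

| Reference | RIP constant | Gaussian measurements | $\sigma_{\min}(M^*)/\sigma$ |
|---|---|---|---|
| Candès and Plan (2011), thresholded | $1$ | $nr$ | $\sqrt{nr}$ |
| Carpentier and Kim (2018), thresholded | $r^{-1/2}$ | $nr^2$ | $\sqrt n$ |
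| McRae (2024) | $r^{-1/2}$ | $nr^2$ | $\sqrt{nr}$ |
| Yang et al., as stated | $(r\kappa^4)^{-1}$ | $nr^3\kappa^8$ | $\kappa^2\sqrt{nr}$ |
| This work | $1$ | $nr$ | $\sqrt n$ |

**Notations.** The symbols $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms. The singular values are $\sigma_j(\cdot)$, with $\sigma_j=0$ for $j>n$, and $\sigma_{\min}$ is the smallest nonzero one. For complex $X$, we write $X^T$, $\bar X$ and $X^H$ for the transpose, conjugate and conjugate transpose, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$.

We set $\mathcal E=\mathrm{Id}-\mathcal A^*\mathcal A$. We let $\mathcal P_T$ be the orthogonal projection onto the tangent space $T$ of the rank-$r^*$ matrices at $M^*$. All these operators are extended complex-linearly. Finally,

$$\|Y\|_\diamond=\Big(\sum_{j\le8r}\sigma_j(Y)^2\Big)^{1/2}=\max\{\langle Y,B\rangle:\operatorname{rank}B\le8r,\ \|B\|_F\le1\}.$$

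This norm is unitarily invariant, and $\|Y\|_2\le\|Y\|_\diamond\le\min(\|Y\|_F,\sqrt{8r}\|Y\|_2)$.

## 2 Main results

Algorithm 1, given in Section 3, takes $\mathcal A$, $b$, $\sigma$ and the upper bound $r$. It returns a real matrix $\hat M$ and an integer $\hat r$.

**Theorem 1.** *There are absolute constants $\delta_0,C_0,C>0$ with the following property. Let $\mathcal A$ satisfy the $(2r,\delta_0)$-RIP. Let $M^*$ be any matrix of rank $1\le r^*\le r$ with*

$$\sigma_{\min}(M^*)\ge C_0\,\sigma\sqrt n. \tag{3}$$

*(i) With probability at least $1-e^{-n}$, Algorithm 1 converges linearly with rate $1/2$, and*

$$\hat r=r^*,\qquad\|\hat M-M^*\|_2\le C\sigma\sqrt n .$$

*(ii) Let $H_{\rm lin}(w)=(\mathcal P_T\mathcal A^*\mathcal A\mathcal P_T)^{-1}\mathcal P_T\mathcal A^*(w)$, with the inverse taken on $T$. For every fixed $B\in\mathbb R^{n\times n}$ and $t\ge1$, with probability at least $1-e^{-n}-2e^{-t^2/2}$,*

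$$\big|\langle B,\hat M-M^*\rangle-\langle B,H_{\rm lin}(w)\rangle\big|\le C\,t\,\sigma\|B\|_F\,\frac{\sigma\sqrt n}{\sigma_{\min}(M^*)} .$$

The probability is only over the noise and the algorithm's own randomness, so the signal may be chosen with full knowledge of $\mathcal A$. The proof gives $\delta_0=10^{-5}$ and $C_0=75000$. We have not optimized these values.

**Remark 1.** Truncating $\hat M$ to rank $\hat r$ gives a matrix of rank exactly $r^*$ with Schatten-$q$ error $O(\sigma\sqrt n\,(r^*)^{1/q})$ for all $q\in[1,\infty]$. Condition (3) has the best possible order over RIP operators. Indeed, even for $\mathcal A=\mathrm{Id}$, a singular value below $c\sigma\sqrt n$ cannot be reliably detected (Montanari et al., 2015).

The variable $\langle B,H_{\rm lin}(w)\rangle$ is centered Gaussian, and its variance is the Cramér–Rao bound, of order $\sigma^2\|\mathcal P_TB\|_F^2$. Hence each entry is estimated with error $O(\sigma)$. If $\|\mathcal P_TB\|_F\gtrsim\|B\|_F$ and $\sigma_{\min}(M^*)/(\sigma\sqrt n)\to\infty$, however slowly, then $\langle B,\hat M\rangle$ is asymptotically normal with this variance.

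**Remark 2.** Theorem 1 covers symmetric and positive semidefinite signals. Suppose that $\mathcal A$ has the $(4r,\delta_0)$-RIP on symmetric matrices. Apply it to the symmetric part of $M$, and append orthonormal coordinates of the skew part. The new operator has the $(2r,\delta_0)$-RIP. The added observations are pure noise and can be simulated.

The lasso admits no such guarantee.

**Theorem 2.** *Let $r\ge2$ and let $\mathcal A$ satisfy the $(2r,\delta)$-RIP for some $\delta<1$. Put $\beta=(1+\delta)/(1-\delta)$, and suppose that*

$$m\le n^2/2,\qquad m<\frac{nr^2}{36\beta^3}.$$

*Then there are a rank-$r$ matrix $M^*$, with all nonzero singular values equal to $1$, and $\lambda_0>0$ such that the following holds. For all $0<\lambda\le\lambda_0$ and all $w$ with $\|\mathcal A^*(w)\|_2\le\lambda/2$, every solution of (1) has rank greater than $r$.*

Thus (1) and (2) are not equivalent at the true rank. For $w=0$, the bound of McRae (2024) shows that the order $nr^2$ is sharp.

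The last theorem shows what happens without (3). Its hypothesis on $\mathcal A$ is only a normalization, and it holds under any RIP with $\delta<1$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\|\mathcal A(uv^T)\|\le2\|u\|\|v\|$ for all $u,v\in\mathbb R^n$, that $1\le m\le n^2/2$, and that $C\log^4n\le r\le n$. Then there is an entry $(p,q)$ such that every estimator $\tilde M$, possibly randomized, satisfies*

$$\sup_{\operatorname{rank}(M^*)\le r}\ \mathbb P\left(|\tilde M_{pq}-M^*_{pq}|\ge\frac{c\,\sigma\,rn}{\sqrt m\,\log^{5/2}n}\right)\ge\frac13 .$$

**Remark 3.** For $m\le n^2/2$, spectral error $O(\sigma\sqrt n)$ over all matrices of rank at most $r$ therefore requires $m\gtrsim nr^2/\log^5n$. When $m\asymp nr$, one entry is as hard to estimate, up to logarithms, as the whole matrix in Frobenius norm.

The bound is sharp up to the logarithm. With or without (3), the initial point of Algorithm 1 satisfies $\|X^0-M^*\|_F\lesssim\sigma\sqrt{nr}$ with high probability (Appendix A.4). Moreover,

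$$X^0+\mathcal A^*(b-\mathcal AX^0)-M^*=\mathcal A^*(w)+\mathcal E(X^0-M^*).$$

Gaussian operators with $m\gtrsim nr$ have $\delta\lesssim\sqrt{nr/m}$. By Proposition 1 below, this estimator then has entry error $O(\sigma rn/\sqrt m)$ and spectral error $O(\sigma\sqrt n+\sigma rn/\sqrt m)$.

## 3 On Equivalence of a Contraction and a Holomorphic Equation

In Sections 3 and 4 we fix

$$\delta=10^{-5},\qquad\rho=25\sigma\sqrt n,\qquad\tau=1000\rho,$$

and we assume the $(2r,\delta)$-RIP and $\mu:=\sigma_{\min}(M^*)\ge3\tau$. The RIP is used through the following standard bounds, proved in Appendix A.1.

**Proposition 1.** *If $H\in\mathbb C^{n\times n}$ has rank at most $8r$, then $\|\mathcal EH\|_\diamond\le16\delta\|H\|_F$. Also, $\|\mathcal A^*\zeta\|_\diamond\le2\|\zeta\|$ for all $\zeta\in\mathbb C^m$. Both bounds hold for any smaller RIP constant as well.*

Let $\mathcal S_t$ replace each singular value $s$ by $(s-t)_+$. Let $\mathcal C_t=\mathrm{Id}-\mathcal S_t$, which clips the singular values at $t$. For complex $X,Y$ put

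$$G=\mathcal C_\tau(X)/\tau,\qquad N=\mathcal C_{4\rho}(Y-X),$$

$$J_L=\mathcal C_{0.01}\big(GG^H-\overline{GG^H}\big),\qquad J_R=\mathcal C_{0.01}\big(G^HG-\overline{G^HG}\big),$$

$$\Psi(X,Y)=(2\mathcal S_\tau-\mathcal S_{2\tau})\big(Y-N+(I-J_L)N(I-J_R)\big). \tag{4}$$

The outer map is firm thresholding (Gao and Bruce, 1997). It removes singular values below $\tau$ and leaves those above $2\tau$ unchanged. By itself it is not holomorphic. The terms $J_L$ and $J_R$ restore holomorphy at the fixed point.

> **Algorithm 1: Least squares with imaginary noise.**
>
> **Initialization:** Start from $X=0$. Replace $X$ by a best rank-$r$ approximation of $X+\mathcal A^*(b-\mathcal AX)$, and do so $\lceil\log_2(1+\|\mathcal A^*b\|_2/\rho)\rceil$ times (Jain et al., 2010). Call the result $X^0$. Draw an independent $w'\sim N(0,\sigma^2I_m)$.
>
> **Iteration:** For $k=0,1,\dots$ set $X^{k+1}=\Psi\big(X^k,\ X^k+\mathcal A^*(b+iw'-\mathcal AX^k)\big)$.
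>
> **Output:** $\hat M=\operatorname{Re}\lim_kX^k$ and $\hat r=\#\{j:\sigma_j(\hat M)>\tau\}$.

Each step applies $\mathcal A$ and $\mathcal A^*$ once and computes a bounded number of singular value decompositions.

Call a pair $(X,Y)$ *admissible* if $\operatorname{rank}X\le2r$ and $\sigma_{2r+1}(Y)\le\rho$. The next lemma is proved in Appendix A.2.

**Lemma 1.** *For admissible pairs, $\operatorname{rank}\Psi(X,Y)\le2r$, $\|\Psi(X,Y)-Y\|_2\le\tau+\rho$, and*

$$\|\Psi(X,Y)-\Psi(X',Y')\|_F\le\tfrac14\|X-X'\|_F+4\|Y-Y'\|_\diamond .$$

We next continue the truncated singular value decomposition holomorphically around $M^*$. The proof is in Appendix A.3.

**Lemma 2.** *There is a holomorphic map $\varphi$ on $\{Z\in\mathbb C^{n\times n}:\|Z\|_2<\mu/4\}$ such that:*

*(a) $\operatorname{rank}(M^*+\varphi(Z))\le r^*$ and $\|\varphi(Z)\|_2\le5\|Z\|_2$.*

*(b) For every $B$, the derivative $d\varphi_Z[B]$ has rank at most $2r^*$, and*

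$$\|d\varphi_Z[B]\|_F\le5\|B\|_\diamond,\qquad\|d\varphi_Z[B]-\mathcal P_TB\|_F\le40\frac{\|Z\|_2}{\mu}\|B\|_\diamond .$$

*(c) If $\|Z\|_2\le\rho$, then $X=M^*+\varphi(Z)$ satisfies $X=\Psi(X,M^*+Z)$.*

Write $\zeta=w+iw'$. The iteration of Algorithm 1 is then

$$F_\zeta(X)=\Psi\big(X,\ M^*+\mathcal A^*\zeta+\mathcal E(X-M^*)\big).$$

Define

$$\Omega_0=\{\zeta\in\mathbb C^m:\|\mathcal A^*\zeta\|_2<\rho/2\},\qquad\mathcal K=\{X:\operatorname{rank}X\le2r,\ \|X-M^*\|_F\le3\sqrt r\,\tau\}.$$

The following theorem links the iteration to $\varphi$. Its proof is in Appendix A.4.

**Theorem 4.** *For $\zeta\in\Omega_0$, we have $X^0\in\mathcal K$, and $F_\zeta$ is a $\frac12$-contraction of $\mathcal K$. Its fixed point $M^*+H(\zeta)$ satisfies $H(0)=0$ and*

$$\|H(\zeta)-H(\zeta')\|_F\le8\|\mathcal A^*(\zeta-\zeta')\|_\diamond\le16\|\zeta-\zeta'\|. \tag{5}$$

*On the open set $\Omega_1=\{\zeta\in\Omega_0:\|\mathcal EH(\zeta)\|_2<\rho/2\}$, the map $H$ is holomorphic and*

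$$H(\zeta)=\varphi\big(\mathcal A^*\zeta+\mathcal EH(\zeta)\big). \tag{6}$$

## 4 The fixed point near the ground truth

We must show that $\zeta\in\Omega_1$ with high probability. The RIP alone gives only $\|\mathcal EH\|_2\lesssim\delta\sqrt r\,\tau$. To remove the factor $\sqrt r$, consider

$$\Omega=\{\zeta:\ s\zeta\in\Omega_1\text{ for all }s\in\mathbb C,\ |s|\le1\}.$$

This set is open, contains $0$, and is invariant under $\zeta\mapsto e^{i\theta}\zeta$. For $\zeta\in\Omega$ and $|s|\le1$, the mean value property shows that the average of $H(e^{i\theta}s\zeta)$ over $\theta$ is $H(0)=0$. The law of $\zeta$ has the same rotational invariance, and $H$ is bounded. Hence

$$\mathbb E\big[H(s\zeta)\mathbf 1_{\zeta\in\Omega}\big]=0\qquad(|s|\le1). \tag{7}$$

The same identity holds with $\zeta$ replaced by $u\zeta$, for any $u>0$.

We combine (7) with the following form of Gaussian concentration, proved in Appendix A.5.

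**Lemma 3.** *Let $\xi\in\mathbb C^m$ have independent $N(0,v^2)$ real and imaginary coordinates. Let $U\subseteq U'$ be open sets with $\mathbb P(\xi\in U)\ge1/2$. If $f:U'\to\mathbb R$ is $\ell$-Lipschitz and $\mathbb E[f(\xi)\mathbf 1_{\xi\in U}]=0$, then for $t\ge0$,*

$$\mathbb P\big(\xi\in U',\ |f(\xi)|>v\ell(1+t)\big)\le2e^{-t^2/2}.$$

If $\Omega$ has probability at least $1/2$, this lemma forces it to have probability close to $1$. Raising the noise continuously from zero then gives the next result, proved in Appendix A.6.

**Theorem 5.** $\mathbb P(\zeta\in\Omega)\ge1-e^{-n}$.

## 5 Proof of main results

*Proof of Theorem 1.* (i) Suppose that $\zeta\in\Omega$, which has probability at least $1-e^{-n}$ by Theorem 5. By Theorem 4,

$$\|X^k-M^*-H(\zeta)\|_F\le2^{-k}\cdot6\sqrt r\,\tau .$$

The matrix $Z(\zeta)=\mathcal A^*\zeta+\mathcal EH(\zeta)$ has spectral norm below $\rho$. So (6) and Lemma 2(a) give

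$$\|\hat M-M^*\|_2\le\|H(\zeta)\|_2\le5\rho .$$

By Weyl's inequality, $\sigma_{r^*}(\hat M)>\tau>\sigma_{r^*+1}(\hat M)$. Hence $\hat r=r^*$.

(ii) The complex-linear extension of $H_{\rm lin}$ satisfies $H_{\rm lin}=\mathcal P_T(\mathcal A^*\zeta+\mathcal EH_{\rm lin})$. On $\Omega$, the difference $D=H-H_{\rm lin}$ therefore satisfies

$$D=\mathcal P_T\mathcal ED+(\varphi-\mathcal P_T)(Z).$$

Let $\Delta$ denote the difference of values at two points of $\Omega$. The matrix $\Delta D$ has rank at most $4r$. By Proposition 1 and (5), $\|\Delta Z\|_\diamond\le3\|\Delta\zeta\|$. Also $\|\mathcal P_TY\|_F\le\|Y\|_\diamond$ for all $Y$, because elements of $T$ have rank at most $2r$.

Integrating Lemma 2(b) along the segment between the two values of $Z$ gives

$$\|\Delta D\|_F\le16\delta\|\Delta D\|_F+120(\rho/\mu)\|\Delta\zeta\|.$$

Thus $D$ is $(240\rho/\mu)$-Lipschitz on $\Omega$. It has mean zero on $\Omega$, by (7) and the symmetry $\zeta\mapsto-\zeta$. For real $B$,

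$$\langle B,D\rangle=\langle B,\hat M-M^*-H_{\rm lin}(w)\rangle .$$

Lemma 3 with $U=U'=\Omega$ completes the proof. □

Both lower bounds start from a kernel element that is close to a matrix unit.

**Lemma 4.** *If $m\le n^2/2$, there are a matrix unit $E=e_pe_q^T$ and a real matrix $W$ with*

$$\mathcal A(E+W)=0,\qquad W_{pq}=0,\qquad\|W\|_F\le\nu:=\sqrt{2m}/n\le1 .$$

*Proof.* Let $\mathcal P$ be the orthogonal projection onto the range of $\mathcal A^*$. Its trace is at most $m$, so $\alpha=\langle\mathcal PE,E\rangle\le m/n^2$ for some matrix unit $E$. Put $W=(E-\mathcal PE)/(1-\alpha)-E$. Then $W_{pq}=0$ and $\|W\|_F^2=\alpha/(1-\alpha)\le\nu^2$. □

Theorem 2 is proved in Appendix A.7, by turning $W$ into an obstruction to the optimality condition of (1). Theorem 3 is proved in Appendix A.8, by showing that random low-rank matrices can imitate a shift by $W$ under Gaussian noise.

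## 6 Conclusion

A constant RIP suffices to recover the rank of every signal above the noise level, with optimal spectral error. The lasso cannot do this with fewer than order $\min(nr^2,n^2)$ measurements. If weak singular values are present, no estimator attains that error below the same order, up to logarithms.

Our algorithm needs Gaussian noise of known variance, and its constants are far from practical. Theorems 2 and 3 concern general matrices, and we have not proved them under a positive semidefinite constraint. The correct logarithmic factor in Theorem 3 also remains open.

## References

Agterberg, J. and Vidal, R. (2025). A high-dimensional statistical theory for convex and nonconvex matrix sensing. arXiv:2506.20659.

Bach, F. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

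Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57.

Carpentier, A. and Kim, A. K. H. (2018). An iterative hard thresholding estimator for low rank matrix recovery with explicit limiting distribution. *Statistica Sinica*, 28.

Chen, Y., Cheng, C., and Fan, J. (2021). Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Annals of Statistics*, 49.

Chen, Y., Chi, Y., Fan, J., Ma, C., and Yan, Y. (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization*, 30.

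Chen, Z., Li, J., Tian, K., and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statistica Sinica*, 7.

Jain, P., Meka, R., and Dhillon, I. (2010). Guaranteed rank minimization via singular value projection. *Advances in Neural Information Processing Systems*, 23.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Montanari, A., Reichman, D., and Zeitouni, O. (2015). On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *Advances in Neural Information Processing Systems*, 28.

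Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *Journal of Functional Analysis*, 258.

Recht, B., Fazel, M., and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18.

Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: The measurement error jackknife. *Journal of the American Statistical Association*, 90.

Stöger, D. and Zhu, Y. (2024). Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.

Yang, J., Song, X., Shen, C., and Ma, Z. Recovery guarantees of the matrix lasso problem: On equivalence of convex and non-convex formulations. Preprint.

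Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## A Technical Appendices

### A.1 Proof of Proposition 1

For real $H,B$ of rank at most $r$, polarization gives $|\langle\mathcal EH,B\rangle|\le\delta\|H\|_F\|B\|_F$. A real matrix of rank at most $16r$ splits into 16 orthogonal pieces of rank at most $r$. The Frobenius norms of the pieces sum to at most four times that of the matrix. So the inequality holds for such matrices with the constant $16\delta$.

The real and imaginary parts of a complex matrix of rank at most $8r$ have rank at most $16r$. Moreover,

$$\langle\mathcal EH,B\rangle=\langle\mathcal E\operatorname{Re}H,\operatorname{Re}B\rangle+\langle\mathcal E\operatorname{Im}H,\operatorname{Im}B\rangle .$$

The Cauchy–Schwarz inequality proves the first claim. It follows that $\|\mathcal AB\|^2\le(1+16\delta)\|B\|_F^2$ when $\operatorname{rank}B\le8r$. Duality gives the second claim. □

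### A.2 Proof of Lemma 1

The map $\mathcal C_t$ is the projection onto a convex set, so it is 1-Lipschitz in $\|\cdot\|_F$. The map $\mathcal S_t$ is a proximal map, so $\|\mathcal S_tY-\mathcal S_tY'\|_F^2\le\langle\mathcal S_tY-\mathcal S_tY',Y-Y'\rangle$. Therefore

$$\|\mathcal S_tY-\mathcal S_tY'\|_F\le\|Y-Y'\|_\diamond\quad\text{if }\mathcal S_tY\text{ and }\mathcal S_tY'\text{ have rank at most }4r. \tag{8}$$

Put $\Theta=(I-J_L)N(I-J_R)-N$. Then $\|\Theta\|_2\le0.0201\cdot4\rho\le\rho$, so $\sigma_{2r+1}(Y+\Theta)\le2\rho<\tau$. This gives the rank bound. Firm thresholding moves each singular value by at most $\tau$, which gives the bound on $\|\Psi-Y\|_2$.

Let $a=\|X-X'\|_F$ and $d=\|Y-Y'\|_\diamond$, and let $\Delta$ denote differences between the two pairs. Since $\sigma_{4r+1}(Y-X)\le\rho$, inequality (8) gives $\|\Delta N\|_\diamond\le2(a+d)$. Since $\|G\|_2\le1$ and $\|\Delta G\|_F\le a/\tau$, both $\|\Delta J_L\|_F$ and $\|\Delta J_R\|_F$ are at most $4a/\tau$.

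Changing $N$, $J_L$ and $J_R$ one at a time, we obtain

$$\|\Delta\Theta\|_\diamond\le0.0201\cdot2(a+d)+2\cdot1.01\cdot4\rho\cdot\frac{4a}\tau\le0.08a+0.05d .$$

A second application of (8) gives $\|\Delta\Psi\|_F\le3(d+\|\Delta\Theta\|_\diamond)\le a/4+4d$. □

### A.3 Proof of Lemma 2

Write $Y=M^*+Z$ and $\mathsf D(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. The matrix $\mathsf D(M^*)$ is real symmetric, and its nonzero eigenvalues have modulus at least $\mu$. Take $a>0$ with $\|Z\|_2\le a\le\mu/4$. On the circle $|z|=2a$, the resolvent $R(z)=(z-\mathsf D(Y))^{-1}$ has norm at most $1/a$. The Riesz projection

$$\Pi=\frac1{2\pi i}\oint_{|z|=2a}R(z)\,dz$$

is therefore independent of $a$ and holomorphic in $Z$.

We have $\Pi^T=\Pi$. Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $\mathsf D(Y)$ and so fixes $\Pi$. Hence $\Pi=\operatorname{diag}(Q_L,Q_R)$, where $Q_L$ and $Q_R$ are idempotents equal to their transposes. By continuity in $Z$, each has rank $n-r^*$.

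Since $\Pi$ commutes with $\mathsf D(Y)$, we can define

$$N=Q_LY=YQ_R,\qquad X=Y-N,\qquad\varphi(Z)=Z-N=X-M^* .$$

Then $\operatorname{rank}X\le r^*$, and

$$X^TN=0,\qquad NX^T=0,\qquad\mathsf D(N)=\frac1{2\pi i}\oint zR(z)\,dz. \tag{9}$$

(a) The integral gives $\|N\|_2\le4a$. Letting $a\downarrow\|Z\|_2$ yields $\|N\|_2\le4\|Z\|_2$.

(b) Differentiating (9) gives

$$\mathsf D(dN[B])=\frac1{2\pi i}\oint zR(z)\mathsf D(B)R(z)\,dz .$$

Thus $\|d\varphi_Z[B]\|_F\le5\|B\|_F$. By cyclicity of the trace, the form $\operatorname{tr}(B_1^Td\varphi_Z[B])$ is symmetric in $B$ and $B_1$. Each $d\varphi_Z[B_1]$ has rank at most $2r^*$, because it is a limit of difference quotients with that rank bound. Hence

$$|\operatorname{tr}(B_1^Td\varphi_Z[B])|=|\operatorname{tr}(B^Td\varphi_Z[B_1])|\le5\|B\|_\diamond\|B_1\|_F,$$

which is the first bound.

At $Z=0$, the matrices $Q_L,Q_R$ are orthogonal projections with $Q_LM^*=M^*Q_R=0$. Differentiating $N=Q_LYQ_R$ there shows that $d\varphi_0=\mathcal P_T$. The function $s\mapsto d\varphi_{sZ}[B]-\mathcal P_TB$ is holomorphic for $|s|<\mu/(4\|Z\|_2)$. It vanishes at $0$, and its Frobenius norm is at most $10\|B\|_\diamond$. The Schwarz lemma gives the second bound.

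(c) Let $\|Z\|_2\le\rho$. By (a), $X$ has rank $r^*$ and $\sigma_{r^*}(X)\ge2\tau$. So in (4), $P_L=GG^H$ and $P_R=G^HG$ are the orthogonal projections onto the ranges of $X$ and $X^H$.

Let $P_*$ be the orthogonal projection onto the range of $M^*$. Since the ranks agree,

$$\|P_L-P_*\|_2=\|(I-P_L)P_*\|_2\le\|X-M^*\|_2/\mu\le1/600 .$$

As $P_*$ is real, $\|P_L-\bar P_L\|_2<0.01$. The same holds for $P_R$, and $\|Y-X\|_2\le4\rho$. Thus the clippings that define $J_L$, $J_R$ and $N$ in (4) are inactive.

By (9), $\bar P_LN=0$ and $N\bar P_R=0$. The matrix thresholded in (4) is therefore $X+(I-P_L)N(I-P_R)$. Its two summands have orthogonal row and column spaces, and the second has norm below $\tau$. Firm thresholding returns $X$. □

### A.4 Proof of Theorem 4

*Initialization.* Taking real parts gives $\|\mathcal A^*w\|_2<\rho/2$. If $X^+$ is a best rank-$r$ approximation of $M^*+Z$, comparison with $M^*$ gives $\|X^+-M^*\|_F^2\le2\langle Z,X^+-M^*\rangle$. With $Z=\mathcal A^*w+\mathcal E(X-M^*)$, this yields

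$$\|X^+-M^*\|_F\le3\sqrt r\rho+\tfrac12\|X-M^*\|_F .$$

The identity $M^*=\mathcal A^*b-\mathcal A^*w+\mathcal EM^*$ gives $\|M^*\|_F\le3\sqrt r(\|\mathcal A^*b\|_2+\rho)$. Hence $\|X^0-M^*\|_F\le9\sqrt r\rho$, and $X^0\in\mathcal K$.

*Contraction.* Let $X\in\mathcal K$ and $Y=M^*+\mathcal A^*\zeta+\mathcal E(X-M^*)$. By Proposition 1,

$$\|\mathcal E(X-M^*)\|_\diamond\le48\delta\sqrt r\,\tau\le\sqrt r\rho/2 .$$

So the $(r+1)$-th singular value of this matrix is at most $\rho/2$, and $(X,Y)$ is admissible by Weyl's inequality. The matrix $F_\zeta(X)-M^*$ has rank at most $3r$, and Lemma 1 gives

$$\|F_\zeta(X)-M^*\|_F\le\sqrt{8r}\,(\tau+\tfrac32\rho)+\sqrt r\rho/2\le3\sqrt r\,\tau .$$

Thus $F_\zeta$ maps the closed set $\mathcal K$ to itself. Lemma 1 also gives

$$\|F_\zeta(X)-F_{\zeta'}(X')\|_F\le(\tfrac14+64\delta)\|X-X'\|_F+4\|\mathcal A^*(\zeta-\zeta')\|_\diamond .$$

This proves the contraction property and (5). Lemma 2(c) with $Z=0$ gives $H(0)=0$.

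*Holomorphy.* Let $\zeta\in\Omega_1$ and $Z=\mathcal A^*\zeta+\mathcal EH(\zeta)$, so that $\|Z\|_2<\rho$. Both $M^*+H(\zeta)$ and $M^*+\varphi(Z)$ solve $X=\Psi(X,M^*+Z)$. By Lemma 1 they coincide, which is (6).

Consider the holomorphic map $(\zeta,H)\mapsto H-\varphi(\mathcal A^*\zeta+\mathcal EH)$. Its derivative in $H$ is injective. Indeed, if $K=d\varphi_Z[\mathcal EK]$, then $\operatorname{rank}K\le2r$, so $\|K\|_F\le80\delta\|K\|_F$ and $K=0$. By the holomorphic implicit function theorem, the continuous solution $H(\zeta)$ is holomorphic. □

### A.5 Proof of Lemma 3

Extend $f$ to an $\ell$-Lipschitz function $\tilde f$ on $\mathbb C^m$. The Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013) state that

$$\operatorname{Var}\tilde f\le v^2\ell^2,\qquad\mathbb P(|\tilde f-\mathbb E\tilde f|>v\ell t)\le2e^{-t^2/2}.$$

Let $p=\mathbb P(\xi\in U)\ge1/2$. Then

$$p\,|\mathbb E\tilde f|=|\operatorname{Cov}(\tilde f,\mathbf 1_U)|\le v\ell\sqrt{p(1-p)} .$$

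So $|\mathbb E\tilde f|\le v\ell$, and the claim follows. □

### A.6 Proof of Theorem 5

Keep $\rho$, $\tau$ and $\Omega$ fixed, and let $p(u)=\mathbb P(u\zeta\in\Omega)$ for $u\in(0,1]$. The function $p$ is continuous, and $p(u)\to1$ as $u\to0$. Since $1-e^{-n}>1/2$, it suffices to show that $p(u)\ge1/2$ implies $p(u)\ge1-e^{-n}$. Assume that $p(u)\ge1/2$, and put $\xi=u\zeta$.

Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb C^n$ with $|\mathcal N|\le9^{2n}$. Then $|\mathcal N|^2\le e^{9n}$ and $\|B\|_2\le2\max_{x,y\in\mathcal N}\langle B,xy^H\rangle$. Let $\mathcal N'$ be an $r^{-1/2}$-net of the closed unit disc with $|\mathcal N'|\le9r\le9n$.

Each $\langle\mathcal A^*\xi,xy^H\rangle$ is centered Gaussian with variance at most $(1+16\delta)\sigma^2$. It exceeds $6.1\sigma\sqrt n$ with probability at most $e^{-18n}$. Hence $\mathbb P(\xi\notin\Omega_0)\le e^{-9n}$.

For $x,y\in\mathcal N$ and $s\in\mathcal N'$, put $f(\xi)=\langle\mathcal EH(s\xi),xy^H\rangle$. By Proposition 1 and (5), $f$ is $256\delta$-Lipschitz on $\Omega_0$. By (7), it has mean zero on $\Omega$.

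Apply Lemma 3 with $U=\Omega$, $U'=\Omega_0$ and $t=6\sqrt n$, and take a union bound. Outside an event of probability $(18n+1)e^{-9n}\le e^{-n}$, we have $\xi\in\Omega_0$ and

$$\max_{s\in\mathcal N'}\|\mathcal EH(s\xi)\|_2\le2\cdot256\delta\cdot7\sigma\sqrt n<\rho/4 .$$

For points of the disc with $|s-s'|\le r^{-1/2}$, the first inequality in (5) gives

$$\|\mathcal EH(s\xi)-\mathcal EH(s'\xi)\|_2\le128\delta\,r^{-1/2}\|\mathcal A^*\xi\|_\diamond<\rho/4 .$$

So $s\xi\in\Omega_1$ for all $|s|\le1$, that is, $\xi\in\Omega$. □

### A.7 Proof of Theorem 2

Take $E,W,\nu$ from Lemma 4. For a real matrix $N$, let $N_0$ be $N$ with row $p$ and column $q$ set to zero. For $j\le r$, define

$$\omega_j=\min\{\|\mathcal AN\|^2:\ N_{pq}=1,\ \operatorname{rank}N_0\le j\}.$$

Feasible matrices have rank at most $r+2\le2r$. By the RIP, the minimum is attained and $1-\delta\le\omega_j\le1+\delta$.

*Stationarity.* Let $N$ be a minimizer and $R=\mathcal A^*\mathcal AN$. We may vary the free entries of row $p$ and column $q$. We may also multiply $N_0$ on either side by matrices acting within its block. The resulting first-order conditions, together with $\langle R,N\rangle=\omega_j$, give

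$$R=\omega_jE+R_0,\qquad R_0N_0^T=0,\qquad N_0^TR_0=0. \tag{10}$$

Since $\langle R,E+W\rangle=0$ and $W_{pq}=0$, we have $\omega_j=-\langle R_0,W\rangle$. Hence $\|R_0\|_2\ge(1-\delta)/(\nu\sqrt n)$.

*Comparing two levels.* At level $r-1$, add to $N$ the best multiple of $uv^T$, where $(u,v)$ is a top singular pair of $R_0$. This gives

$$\omega_{r-1}-\omega_r\ge\frac{(1-\delta)^2}{(1+\delta)\,n\nu^2}.$$

From now on let $N$ be a minimizer at level $r$, with its associated $R$. Remove the $r$-th singular component of $N_0$. By (10) there is no first-order change, so $\omega_{r-1}-\omega_r\le(1+\delta)\sigma_r(N_0)^2$. Therefore $\sigma_r(N_0)\ge1/(\beta\nu\sqrt n)$.

Also $\|N\|_F^2\le\beta$, and $N-N_0$ has rank at most $2$. The hypothesis on $m$ now gives

$$\|N_0\|_*\ge\frac r{\beta\nu\sqrt n}>3\sqrt{2\beta}\ge3\|N-N_0\|_* . \tag{11}$$

*The signal.* Let $N_0=U\Lambda V^T$ be a compact singular value decomposition, and set $M^*=UV^T$. By (10), $\mathcal P_TR=0$.

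Suppose that the theorem fails for this signal. Then there are $\lambda_k\to0$, noises with $\|\mathcal A^*w_k\|_2\le\lambda_k/2$, and solutions $M^*+H_k$ of rank at most $r$. Comparing objective values with $M^*$ gives $\|\mathcal AH_k\|^2\le3\lambda_k\|H_k\|_*$. By the RIP, $H_k/\lambda_k$ is bounded.

Along a subsequence, $H_k/\lambda_k\to K\in T$ and $\mathcal A^*w_k/\lambda_k\to\Xi$ with $\|\Xi\|_2\le1/2$. The optimality condition passes to the limit and gives $\Gamma:=\Xi-\mathcal A^*\mathcal AK\in\partial\|M^*\|_*$. Thus $\|\Gamma\|_2\le1$ and $\langle\Gamma,N_0\rangle=\|N_0\|_*$. Since $\langle K,R\rangle=0$,

$$\|N_0\|_*-\|N-N_0\|_*\le\langle\Gamma,N\rangle=\langle\Xi,N\rangle\le\tfrac12\big(\|N_0\|_*+\|N-N_0\|_*\big).$$

This contradicts (11). □

### A.8 Proof of Theorem 3

The proof combines moment-matched priors (Lepski et al., 1999; Cai and Low, 2011) with a cumulant expansion by Gaussian integration by parts, in the spirit of Nourdin and Peccati (2010). We first construct nodes whose sum moves while their higher power sums stay fixed.

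**Lemma 5.** *For $k\ge2$ there are smooth functions $c_1,\dots,c_k:[0,\frac1{3k}]\to(-1,1)$ with*

$$\sum_i\dot c_i=1,\qquad\sum_i\dot c_i\,c_i^{j-1}=0\quad(2\le j\le k),\qquad\sum_i\int|\dot c_i|\,dt\le2k .$$

*Proof.* Let $T_k$ be the Chebyshev polynomial, and let $(\mathsf Lg)(x)=(g(x)-g(0))/x$. For $\deg g\le k$, Bernstein's inequality states that $|g'(x)|\le k\|g\|_\infty/\sqrt{1-x^2}$, with the norm taken on $[-1,1]$. Integrating it gives $\|\mathsf Lg\|_\infty\le\frac{\pi k}2\|g\|_\infty$.

Put $P_t=\sum_{j=0}^k\frac{(-t)^j}{j!}\mathsf L^jT_k$. For $0\le t\le\frac1{3k}$, we have $\|P_t-T_k\|_\infty\le e^{\pi/6}-1<1$. So $P_t$ alternates in sign at the $k+1$ extrema of $T_k$. It therefore has $k$ simple roots $c_i(t)\in(-1,1)$, which are smooth in $t$.

The polynomial $P_t$ is the polynomial part of $e^{-t/x}T_k(x)$. Hence, as $x\to\infty$,

$$\log\big(P_t(x)/T_k(x)\big)=-t/x+O(x^{-k-1}).$$

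Comparing coefficients shows that $\sum_ic_i(t)=\sum_ic_i(0)+t$, and that $\sum_ic_i(t)^j$ is constant for $2\le j\le k$.

For fixed $x$, the map $t\mapsto P_t(x)$ is a polynomial of degree exactly $k$. So the roots together visit each point of $(-1,1)$ at most $k$ times. By the area formula, their total variation is at most $2k$. □

*The priors.* Take $E,W,\nu$ from Lemma 4. Let $W=USV^T$ be a full singular value decomposition. For $z\sim N(0,I_n)$, the matrix

$$Q(z)=US^{1/2}zz^TS^{1/2}V^T$$

has rank at most one and mean $W$. Set

$$k=\lceil2\log n\rceil,\qquad J=\Big\lfloor\frac{r-1}k\Big\rfloor,\qquad\gamma=\frac\sigma{12\nu\sqrt{k+1}},\qquad t_1=\frac1{3k}.$$

With independent standard Gaussian vectors $z_{a,i}$, define

$$M_t=J\gamma t\,E+\gamma\sum_{a=1}^J\sum_{i=1}^kc_i(t)\,Q(z_{a,i}),\qquad0\le t\le t_1 .$$

Each $M_t$ has rank at most $r$. We show that $M_0$ and $M_{t_1}$ produce nearly the same distribution of data.

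*Cancellation.* Let $h:\mathbb R^m\to[0,1]$ be measurable, and put $f(y)=\mathbb Eh(y+w)$. For a real tensor $\mathsf T$ of order $j$, the contraction $\langle\mathsf T,\nabla^jf(y)\rangle$ equals $\sigma^{-j}$ times the expectation of $h(y+w)$ against a Hermite polynomial in $w/\sigma$. That polynomial has second moment at most $j!\|\mathsf T\|_F^2$. Hence

$$\|\nabla^jf(y)\|_F\le\sigma^{-j}\sqrt{j!}. \tag{12}$$

Let $K_l$ be the symmetric part of $S^{1/2}U^TA_lVS^{1/2}$. Then $\mathcal A(Q(z))_l=z^TK_lz$ and $\operatorname{tr}K_l=\mathcal A(W)_l=-\mathcal A(E)_l$. Introduce the matrix-valued differential operator $\mathcal D=\sum_lK_l\partial_l$. Below, all derivatives of $f$ are evaluated at $\mathcal AM_t$. We have

$$\frac d{dt}\mathbb Ef(\mathcal AM_t)=\gamma\sum_{a,i}\dot c_i\,\mathbb E\big[z_{a,i}^T(\mathcal Df)z_{a,i}\big]-J\gamma\,\mathbb E\operatorname{tr}(\mathcal Df).$$

For $z=z_{a,i}$ and $j\ge1$, Gaussian integration by parts gives

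$$\mathbb E\big[z^T(\mathcal D^jf)z\big]=\mathbb E\operatorname{tr}(\mathcal D^jf)+2\gamma c_i\,\mathbb E\big[z^T(\mathcal D^{j+1}f)z\big].$$

These operations are justified by (12).

Apply this identity $k$ times. The quantities $\mathbb E\operatorname{tr}(\mathcal D^jf)$ do not depend on $(a,i)$, so by Lemma 5 they all cancel. What remains is

$$\frac d{dt}\mathbb Ef(\mathcal AM_t)=\gamma\sum_{a,i}\dot c_i\,(2\gamma c_i)^k\,\mathbb E\big[z_{a,i}^T(\mathcal D^{k+1}f)z_{a,i}\big]. \tag{13}$$

*The remainder.* Let $\Lambda(X)=\sum_lK_lXK_l$, a map that preserves the semidefinite order. The hypothesis on $\mathcal A$ gives

$$\sum_l(x^TK_ly)^2\le4(x^TSx)(y^TSy).$$

So $\Lambda(X)\preceq4\operatorname{tr}(SX)\,S$ for all $X\succeq0$. Iterating, and using $\operatorname{tr}S^2\le\nu^2$, we obtain

$$\sum_{l_1,\dots,l_{k+1}}(z^TK_{l_1}\cdots K_{l_{k+1}}z)^2=z^T\Lambda^{k+1}(zz^T)z\le4^{k+1}\nu^{2k}(z^TSz)^2 .$$

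Moreover, $\mathbb Ez^TSz=\|W\|_*\le\nu\sqrt n$. By (12), the $(a,i)$ term in (13) has absolute value at most

$$|\dot c_i|\,\sqrt n\;2^k\Big(\frac{2\gamma\nu}\sigma\Big)^{k+1}\sqrt{(k+1)!}\le\frac{|\dot c_i|\sqrt n}{6\cdot3^k}.$$

Integrate over $t$ and use Lemma 5. The total variation distance between the laws of $\mathcal AM_0+w$ and $\mathcal AM_{t_1}+w$ is at most

$$\frac{2Jk\sqrt n}{6\cdot3^k}\le\frac1{3\sqrt n}\le\frac1{10}. \tag{14}$$

The last step holds for large $C$, since $n\ge2$ and $n\ge C\log^4n$.

*Separation.* Let $\theta=J\gamma t_1$. The entry $Q(z)_{pq}$ is a product of two jointly Gaussian variables. They are uncorrelated because $W_{pq}=0$, and each has variance at most $\|W\|_2\le1$. So $(M_t)_{pq}$ has mean $J\gamma t$ and variance at most $r\gamma^2$.

For large $C$ we have $J\ge r/(2k)$, and Chebyshev's inequality gives

$$\mathbb P\big(|(M_t)_{pq}-J\gamma t|>\theta/4\big)\le576k^4/r\le1/10 .$$

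Suppose that an estimator had entry error below $\theta/4$ with probability greater than $2/3$ for every matrix of rank at most $r$. Then the event $\{\tilde M_{pq}>\theta/2\}$ would have probability at most $\frac13+\frac1{10}$ under $M_0$, and at least $\frac23-\frac1{10}$ under $M_{t_1}$. The difference is at least $2/15$, which contradicts (14). Finally,

$$\frac\theta4\ge\frac{\sigma r}{288\,\nu\,k^2\sqrt{k+1}}\ge\frac{c\,\sigma\,rn}{\sqrt m\,\log^{5/2}n}. \qquad\square$$
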